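# Synchronous Boltzmann Machines Are Universal for Two Instants, but Not for Three

Claude

*Autonomous unpublished manuscript*

**Abstract**—Younes proved that any positive distribution on $N$ binary variables is the visible equilibrium of a reversible synchronous Boltzmann machine. We ask how much of the visible *trajectory* can be prescribed. The law of two consecutive states can be any positive symmetric distribution, but universality fails for three. With arbitrarily many hidden neurons, the worst reversible Markov chain stays at divergence $N/2+O(1)$ bits per step from the machines, against $N+O(1)$ with none. We also determine which positive Markov chains of finite order can be approximated.

**Keywords**—Boltzmann machines, Synchronous dynamics, Hidden Markov chains, Reversibility, Divergence rate.

## 1. INTRODUCTION

A reversible synchronous Boltzmann machine is a network of binary stochastic neurons, with symmetric weights, which are all updated at each tick of a clock [1,2]. A set $V$ of $N$ neurons is visible, and the others form a hidden set $H$. Younes [3] showed that $2^N-N-1$ hidden neurons suffice to give the visible state any positive equilibrium law on $\Omega_V=\{0,1\}^V$.

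His proof builds the joint law of two consecutive states, and then keeps only one of them. The machine, however, produces a whole stationary sequence of visible states. Since its dynamics is reversible, the first processes one would ask it to imitate are the reversible Markov chains.

PROPERTY [UNI$_T$]. *For every stationary reversible Markov chain on $\Omega_V$, the law of $T$ consecutive states is a limit of laws of $T$ consecutive visible states of machines at equilibrium.*

The theorem of [3] gives [UNI$_1$]. We prove that [UNI$_2$] holds, and that the number of hidden neurons it requires lies between $2^N-N$ and $2^N$ (Theorem 1). Property [UNI$_3$] is false for $N\ge2$, and most of this paper measures its failure.

The error is counted in bits of Kullback–Leibler divergence per step, with no restriction on the size or the weights of the machine. Say that a neuron *flips* at time $n$ if its states at times $n-1$ and $n+1$ differ. For any stationary process, the error equals the mean number of flips per step, up to the entropy rate and an absolute constant (Theorem 2). Among reversible Markov chains of entropy rate $m\in\{1,\dots,N\}$, the largest error is
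$$\min(N/2,\;N-m)+O(\sqrt N),$$
whereas it is $N-m$ without hidden neurons. Over all entropy rates, it is $N/2+O(1)$ (Theorem 3).

We then describe the positive Markov chains, of any finite order, for which the error vanishes (Theorem 4). They have order at most two, and they are limits of machines which, like those of [3], have no connection between hidden neurons. Those of order one are machines with no hidden neuron at all.

Work on universality since [3] has mostly concerned a single instant. It includes smaller hidden layers [4], bounds on the maximal divergence [5], and separations between deep and shallow architectures [6]. The errors studied there disappear when enough hidden neurons are added. Universality in time is known for temporal restricted Boltzmann machines [7], but these use directed connections from the past and draw a new equilibrium sample at each step. For synchronous networks with hidden neurons, learning from trajectories is studied in [8].

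Three older results are closer to ours. Goles and Olivos [9] proved that the cycles of a deterministic symmetric threshold network have period at most two, so that they contain no flip. Theorem 2 is a quantitative counterpart at positive temperature. Kozlov and Vasilyev [10] described the reversible synchronous chains when all variables are visible. Burke and Rosenblatt [11] determined when a function of a given reversible chain is Markov of order one. Theorem 4 allows hidden variables, any finite order, and limits along which the number of neurons is unbounded. We know of no earlier treatment of [UNI$_T$] for $T\ge2$.

## 2. SYNCHRONOUS MACHINES AND THEIR TRAJECTORIES

### 2.1. Model

We use the model of [3], with no clamped input. A *machine* $\theta$ consists of a finite set $H$, of thresholds $h_s$, and of weights $w_{st}=w_{ts}$ with $w_{ss}=0$, for $s,t\in S=V\cup H$. A configuration in $\Omega_S=\{0,1\}^S$ is written $z=(x,u)$, where $x$ is visible and $u$ is hidden. The transition probability is
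$$P(z,z')=\prod_{s\in S}\frac{\exp\big[z'_s(\sum_t w_{st}z_t+h_s)\big]}{1+\exp\big[\sum_t w_{st}z_t+h_s\big]}=q(z,x')\,r(z,u'),\tag{1}$$
where $q$ collects the visible factors and $r$ the hidden ones. The chain is reversible with respect to its invariant law $\pi$, and
$$\pi(z)P(z,z')\ \propto\ \exp\Big[\sum_{s,t}w_{st}z_sz'_t+\sum_s h_s(z_s+z'_s)\Big].\tag{2}$$

We denote by $d$ the Hamming distance, by $\mathbf 0$ and $\mathbf 1$ the constant visible configurations, and by $\mathbf e_a$ the hidden configuration in which only $a$ is active. Since $q(z,\cdot)$ is a product probability,
$$q(z,x)\,q(z,x')\le 4^{-d(x,x')}.\tag{3}$$

### 2.2. Sources

A *source* is a stationary process $X=(X^n)_{n\in\mathbb Z}$ with values in $\Omega_V$. We write $p(x^0\dots x^T)$ for the probability it gives to a word, and $p_\theta(x^0\dots x^T)$ for the corresponding probability under the visible process of $\theta$ at equilibrium. The symbol $\log$ refers to base two. Let $\eta(X)$ be the entropy rate of $X$, and let
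$$f(X)=E\,d(X^{-1},X^1)$$
be its *flip rate*. The approximation error is
$$D(X)=\inf_\theta\ \limsup_{T\to\infty}\ \frac1T\,E\log\frac{p(X^0\dots X^T)}{p_\theta(X^0\dots X^T)},$$
where the infimum is over machines of all sizes. We write $D_0(X)$ when it is restricted to $H=\emptyset$. The machine whose parameters all vanish tosses fair coins, so that
$$D(X)\le D_0(X)\le N-\eta(X).\tag{4}$$

## 3. UNIVERSALITY FOR TWO INSTANTS

The two-step laws of reversible chains are exactly the symmetric distributions on $\Omega_V\times\Omega_V$. To represent them, we attach one hidden neuron to each configuration, a classical device for a single instant [12]. We pass from approximate to exact representation by Brouwer's theorem, as Smirnov [13] does for belief networks.

THEOREM 1. *Every positive symmetric distribution $\nu$ on $\Omega_V\times\Omega_V$ is the law of two consecutive visible states of a machine with $2^N$ hidden neurons. With fewer than $2^N-N$ hidden neurons, some such distributions cannot even be approximated.*

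PROOF. Take $H=\Omega_V$. Given a symmetric real matrix $\Gamma$ indexed by $\Omega_V$ and a number $M>0$, set, for $s\in V$ and $a,b\in H$,
$$w_{sa}=2M(2a_s-1),\qquad h_a=M\big(1-2d(\mathbf 0,a)\big)+\tfrac12\Gamma(a,a),$$
$$w_{ab}=\Gamma(a,b)-\tfrac12\Gamma(a,a)-\tfrac12\Gamma(b,b).$$
All other parameters are zero. For $z=(x,u)$ and $z'=(y,v)$, the coefficient of $M$ in the exponent of (2) is
$$\sum_a v_a\big(1-2d(x,a)\big)+\sum_a u_a\big(1-2d(y,a)\big).$$
This integer is at most 2, with equality only for $v=\mathbf e_x$ and $u=\mathbf e_y$. In that case the rest of the exponent equals $\Gamma(x,y)$.

Write the sum over $u,v$ of the right-hand side of (2) as $\exp[2M+\Phi_M(\Gamma)(x,y)]$. Then $\Phi_M$ is a continuous map from symmetric matrices to symmetric matrices. As $M\to\infty$, it tends to the identity uniformly on bounded sets. For large $M$, the map $\Gamma\mapsto\ln\nu+\Gamma-\Phi_M(\Gamma)$ therefore sends the closed unit ball centred at $\ln\nu$ into itself. At a fixed point, $\Phi_M(\Gamma)=\ln\nu$, as required.

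With $n$ neurons in all, the two-step visible law is a rational function of the exponentials of $n(n+1)/2$ parameters. The dimension of a semialgebraic set is not increased by a rational map or by closure [14, Section 2.8]. Density therefore requires $n(n+1)/2\ge 2^N(2^N+1)/2-1$, which forces $n\ge2^N$. ∎

The situation changes with a third instant. Given the state of a machine at time 0, its states at times $-1$ and $1$ are independent and have the same law. By (3), their visible parts equal $\mathbf 0$ and $\mathbf 1$ respectively with probability at most $4^{-N}$. For an i.i.d. sequence uniform on $\{\mathbf 0,\mathbf 1\}$, this probability is $1/4$. Hence [UNI$_3$] fails for $N\ge2$.

## 4. THE COST OF A FLIP

We first extend this observation to long words, by reading each trajectory in both directions.

LEMMA 1. *For every machine and every word,*
$$p_\theta(x^0\dots x^T)\le 2^{-F},\qquad F=\sum_{n=1}^{T-1}d(x^{n-1},x^{n+1}).$$

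PROOF. Fix the word. For a hidden trajectory $\mathbf u=(u^0,\dots,u^T)$, put $z^n=(x^n,u^n)$ and
$$\alpha(\mathbf u)=\pi(z^0)\prod_{n=0}^{T-1}r(z^n,u^{n+1}),\qquad \beta(\mathbf u)=\pi(z^T)\prod_{n=1}^{T}r(z^n,u^{n-1}).$$
Summing successively over $u^T,\dots,u^0$ gives $\sum\alpha\le1$, and the opposite order gives $\sum\beta\le1$. By reversibility, the probability of $(z^0,\dots,z^T)$ equals both
$$\alpha(\mathbf u)\prod_{n=0}^{T-1}q(z^n,x^{n+1})\qquad\text{and}\qquad\beta(\mathbf u)\prod_{n=1}^{T}q(z^n,x^{n-1}).$$
It thus equals their geometric mean, which is at most $2^{-F}\sqrt{\alpha(\mathbf u)\beta(\mathbf u)}$ by (3). Sum over $\mathbf u$ and apply the Cauchy–Schwarz inequality. ∎

So each flip costs at least one bit. The next lemma shows that a machine can follow any source while paying only for its flips, its entropy, and a constant.

LEMMA 2. *Every source satisfies $D(X)\le f(X)+\log(2e)$.*

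PROOF. Fix $\ell\ge3$, $\epsilon>0$ and $M>0$. Let $H$ be the set of pairs made of a word of length $\ell$ and positive probability, and of a parity. Define
$$W^n=(X^{n-1}\dots X^{n+\ell-2};\ n\bmod 2)\in H.$$
For $a,b\in H$, and $n$ of the same parity as $a$, let $\rho(a)=\Pr(W^n=a)$ and $\rho(a,b)=\Pr(W^n=a,\,W^{n+1}=b)$. Put $c(a,b)=[\rho(a,b)+\rho(b,a)]/2$. Then
$$c(a,a)=0,\qquad\sum_b c(a,b)=\rho(a),\qquad\sum_b\rho(b)=2.$$

Let $d_b(x)$ be the number of sites at which the first and third letters of $b$ agree with each other but not with $x$. This is an affine function of $x$, so we may define a machine by
$$w_{ab}=\ln\Big[1+\frac{c(a,b)}{\epsilon\rho(a)\rho(b)}\Big],\qquad \sum_{s\in V}w_{sb}x_s+h_b=\ln[\epsilon\rho(b)]-Md_b(x),$$
all other parameters being zero. Note that $w_{sb}$ equals $M$ if the two letters are both 1 at $s$, equals $-M$ if they are both 0, and vanishes if they differ.

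We bound $p_\theta(X^0\dots X^T)$ from below by the probability of the single trajectory $z^n=(X^n,\mathbf e_{W^n})$. The first and third letters of $W^n$ are $X^{n-1}$ and $X^{n+1}$, whence
$$q(z^n,X^{n+1})\ge 2^{-d(X^{n-1},X^{n+1})}(1+e^{-M})^{-N}.$$
From the state $(x,\mathbf e_a)$, the odds that a hidden neuron $b$ becomes active are
$$o_b=\Big[\frac{c(a,b)}{\rho(a)}+\epsilon\rho(b)\Big]e^{-Md_b(x)},$$
and their sum is at most $1+2\epsilon$. For $b=W^{n+1}$ we have $d_b(X^n)=0$, because $X^n$ is the first letter of $b$. Therefore
$$r(z^n,\mathbf e_{W^{n+1}})=\frac{o_{W^{n+1}}}{\prod_b(1+o_b)}\ge\frac{\rho(W^n,W^{n+1})}{2\rho(W^n)}\,e^{-1-2\epsilon}.$$
The initial factor $\pi(z^0)$ is bounded below independently of $T$. If $\eta_\ell$ denotes the entropy of $X^\ell$ given $X^0,\dots,X^{\ell-1}$, we obtain
$$D(X)\le f(X)+N\log(1+e^{-M})+1+(1+2\epsilon)\log e+\eta_\ell-\eta(X).$$
Let $M$ and $\ell$ tend to infinity, and $\epsilon$ to zero. ∎

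THEOREM 2. *Every source satisfies*
$$f(X)-\eta(X)\ \le\ D(X)\ \le\ f(X)+\log(2e).$$

PROOF. Lemma 1 gives $-E\log p_\theta(X^0\dots X^T)\ge(T-1)f(X)$, which implies the lower bound. The upper bound is Lemma 2. ∎

## 5. THE LARGEST ERROR

The lower bound of Theorem 2 is weak when the entropy is large. To improve it, we first equip the source with hidden variables which nearly follow the machine in both directions of time.

LEMMA 3. *Let $\delta>D(X)$. There exist a machine and a stationary process $(Z^n)$ on its configurations, whose visible part has the law of $X$, such that for all $j\ge0$*
$$E\log\frac{\Pr(Z^1\mid Z^{-j},\dots,Z^0)}{P(Z^0,Z^1)}\le\delta,\qquad E\log\frac{\Pr(Z^{-1}\mid Z^0,\dots,Z^j)}{P(Z^0,Z^{-1})}\le\delta.\tag{5}$$

PROOF. Choose $\theta$ such that the divergence of $p$ from $p_\theta$, on words $x^0\dots x^T$, is at most $\delta T$ for large $T$. Draw a visible word from $p$, and then a hidden trajectory from its conditional law under $\theta$ given that word. The resulting law $\Lambda_T$ has divergence at most $\delta T$ from the equilibrium law of the whole trajectory. By the chain rule,
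$$\sum_{n=0}^{T-1}E_{\Lambda_T}\log\frac{\Lambda_T(Z^{n+1}\mid Z^0,\dots,Z^n)}{P(Z^n,Z^{n+1})}\le\delta T.$$
Each term is nonnegative, and does not increase if the conditioning is reduced to $Z^{n-j},\dots,Z^n$. Since the machine is reversible, the same holds with time reversed.

The left-hand sides of (5) are convex functions of the law of $j+2$ consecutive states, since conditional entropy is concave. They are continuous, since $P>0$. Average the laws of such blocks under $\Lambda_T$ over their positions, and let $T\to\infty$ along a subsequence on which these averages converge for every $j$. The limits are the marginals of a stationary process with the required properties. ∎

Say that $C\subset\Omega_V$ is *$(k,L)$-thin* if every product probability $\xi$ on $\Omega_V$ satisfies
$$\sum_{x\in C}\min\big(2^k\xi(x),1\big)\le L.\tag{6}$$
The same inequality then holds for product measures of mass at most one.

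LEMMA 4. *If a source takes its values in a $(k,L)$-thin set $C$, then*
$$D(X)\ge E\min\big(d(X^{-1},X^1),k\big)-\log(2L).$$

PROOF. Take $\delta>D(X)$, and $Z^n=(X^n,U^n)$ as in Lemma 3. Writing $d=d(x,x')$, define
$$g_z(x,x')=\min\Big\{2^k\max\big(1,\,2^dq(z,x)\big),\ \frac1{q(z,x')}\Big\}.$$
The function $x'\mapsto2^{d}q(z,x)q(z,x')$ is a product measure. Its mass is $\prod_s t_s(2-t_s)\le1$, where $t_s$ is the probability of the value $x_s$ under $q(z,\cdot)$. Applying (6) to this measure and to $q(z,\cdot)$, we get
$$\sum_{x'\in C}q(z,x')\,g_z(x,x')\le2L.$$
By Jensen's inequality,
$$E\log\frac{q(Z^0,X^1)\,g_{Z^0}(X^{-1},X^1)}{\Pr(X^1\mid Z^{-1},Z^0)}\le\log(2L).$$
Divergence does not increase when passing to a marginal, so (5) gives
$$E\log\frac{\Pr(X^1\mid Z^{-1},Z^0)}{q(Z^0,X^1)}\le\delta.$$
Adding these inequalities yields $E\log g_{Z^0}(X^{-1},X^1)\le\delta+\log(2L)$. The second half of (5) gives the same bound for $E\log g_{Z^0}(X^1,X^{-1})$.

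On the other hand, $g_z(x,x')g_z(x',x)$ is the least of four products. The first is at least $4^k$, the two mixed ones are at least $2^{k+d}$, and the last is at least $4^d$ by (3). Thus
$$\log g_z(x,x')+\log g_z(x',x)\ge2\min(d,k).$$
Take expectations and let $\delta$ decrease to $D(X)$. ∎

Thin sets are provided by a random coding argument, of the kind used for list decoding [15].

LEMMA 5. *Let $m$ be an integer with $\log N\le m\le N$, and let $L=N\log N+6$. There is an $(N-m,L)$-thin set $C$ of $2^m$ elements such that two independent uniform points $Y,Y'$ of $C$ satisfy*
$$E\big(N/2-d(Y,Y')\big)^+\le\sqrt N/2+1.\tag{7}$$

PROOF. Put $k=N-m$ and $C=\{(a,\sigma(a)):a\in\{0,1\}^m\}$, where the $\sigma(a)$ are independent and uniform on $\{0,1\}^k$.

Every probability on $\{0,1\}$ is dominated by one of the measures $(j/N,\,(N+1-j)/N)$, $1\le j\le N$. It therefore suffices to check (6) for $N^N$ product measures $\xi$, each of mass $(1+1/N)^N\le e$. For each of them, the sum $\Sigma$ in (6) has independent terms in $[0,1]$, and mean at most $e$. Since $2^t\le1+t$ on $[0,1]$, we have $E\,2^\Sigma\le e^e<16$. Hence $\Pr(\Sigma>L)\le N^{-N}/4$, and $C$ is thin with probability at least $3/4$.

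With probability $2^{-m}$, the points $Y$ and $Y'$ have the same prefix $a$. Otherwise, after averaging over $\sigma$, their suffixes are independent and uniform. If $B$ is binomial with parameters $(N,1/2)$, the mean of the left-hand side of (7) is thus at most
$$E(N/2-B)^++2^{-m}N/2\le\sqrt N/4+1/2.$$
So (7) holds with probability at least $1/2$, and some $C$ has both properties. ∎

THEOREM 3. *Every reversible Markov chain satisfies*
$$D(X)\le\min\big(N/2+\log(2e),\ N-\eta(X)\big).\tag{8}$$
*For each integer $1\le m\le N$, there is an i.i.d. source of entropy rate $m$ with*
$$D(X)\ge\min(N/2,\,N-m)-\sqrt N/2-\log(4N\log N+24),\tag{9}$$
*and there is one with $D_0(X)=N-m$. Over all reversible Markov chains,*
$$\frac N2-1\le\sup D\le\frac N2+\log(2e),\qquad N-1\le\sup D_0\le N.\tag{10}$$

PROOF. For a reversible Markov chain, $X^{-1}$ and $X^1$ are independent and identically distributed given $X^0$. They differ at a given site with probability at most $1/2$, so that $f(X)\le N/2$. Theorem 2 and (4) now give (8).

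Consider the i.i.d. source which is uniform on the $2^m$ configurations $(a_1,\dots,a_m,a_1,\dots,a_1)$. Each coordinate is a fair bit independent of the past. Hence $f(X)=N/2$, and $D(X)\ge N/2-m$ by Theorem 2. This proves (9) when $m<\log N$. If $H=\emptyset$, each site contributes at least one bit to $-E\log P(X^0,X^1)$, because $-\frac12\log t-\frac12\log(1-t)\ge1$. Thus $D_0(X)=N-m$. The case $m=1$ gives the lower bounds in (10), and the upper bounds follow from (8) and (4).

When $m\ge\log N$, take the i.i.d. source which is uniform on the set of Lemma 5. Since
$$\min(d,N-m)\ge\min(N/2,N-m)-(N/2-d)^+,$$
inequality (9) follows from Lemma 4 and (7). ∎

## 6. MARKOV CHAINS WHICH CAN BE APPROXIMATED

Call a machine *shallow* if $w_{ab}=0$ for all $a,b\in H$. For any machine and any hidden configuration $u$, set
$$K_u(x,y;x')=\sum_v r\big((x,u),v\big)\,q\big((y,v),x'\big).$$
In a shallow machine, $r((x,u),\cdot)$ does not depend on $u$. Given a visible past ending with $x,y$, the current hidden state has exactly this law. The visible process is then a Markov chain of order two, with kernel $K_u$.

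In a general machine, $K_u$ is still the kernel of a shallow machine. That machine is obtained by deleting the weights within $H$ and adding $\sum_bw_{ab}u_b$ to each hidden threshold $h_a$. We shall show that a suitable $u$ can be frozen in this way.

In this section, $X$ is a Markov source of finite order, and it is *positive*: all words have positive probability. In the next two lemmas we also assume that $D(X)=0$, or that $X$ is a limit of visible processes of machines. Limits refer to finite-dimensional distributions.

Under either assumption, there is a sequence of machines, and of stationary processes $Z^n=(Y^n,U^n)$ on their configurations, such that $Y$ tends to $X$ and the following holds.

(∗) *For each $j$, the law of $(Z^{-j},\dots,Z^j)$ is at vanishing total variation distance from the law obtained by drawing $Z^0$ and starting from it two independent runs of the machine, one for positive and one for negative times.*

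For a limit of visible processes, take the equilibrium chains, for which the two laws coincide. If $D(X)=0$, use Lemma 3 with $\delta\to0$. Revealing $Z^{-1},\dots,Z^{-j}$ and then $Z^1,\dots,Z^j$, we see from (5) that the divergence between the two laws is at most $2j\delta$. Pinsker's inequality gives (∗). We omit the index of the sequence, along which all limits below are taken.

For a word $\gamma$, let $\bar\gamma$ be its reversal. Let $\phi_\gamma(z)$ be the probability that the machine started from $z$ displays $\gamma$ at times $1,2,\dots$, with $\phi_\emptyset=1$. By (∗), for $x\in\Omega_V$,
$$\langle\gamma,\gamma'\rangle_x:=p(\bar\gamma\,x\,\gamma')=\lim E\big[1_{\{Y^0=x\}}\,\phi_\gamma(Z^0)\,\phi_{\gamma'}(Z^0)\big].\tag{11}$$
This defines a symmetric positive semidefinite form on the finite linear combinations of words, a property known as reflection positivity [16]. Its symmetry shows that $p$ is invariant under reversal. Let $\mathcal H_x$ be the inner product space obtained by factoring out the null vectors.

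LEMMA 6. *The source $X$ has order at most two.*

PROOF. Fix $x,y\in\Omega_V$, and set $A\gamma=y\gamma$ and $B\gamma=x\gamma$. Then
$$\langle\gamma,A\gamma'\rangle_x=p(\bar\gamma\,xy\,\gamma')=\langle B\gamma,\gamma'\rangle_y.$$
Consequently $A$ and $B$ send null vectors to null vectors, and induce adjoint maps $A:\mathcal H_y\to\mathcal H_x$ and $B:\mathcal H_x\to\mathcal H_y$.

If $X$ has order $\ell\ge1$, the matrix $\langle\gamma,(AB)^\ell\gamma'\rangle_x=p(\bar\gamma\,x(yx)^\ell\,\gamma')$ has rank one, by the Markov property. So the kernel of $(AB)^\ell$ has codimension one. Since $AB=B^*B$ is symmetric,
$$\ker(AB)^\ell=\ker AB=\ker B.$$
Thus $B$ has rank one, and so has the matrix $p(\bar\gamma\,xy\,\gamma')$. This means that $p(\bar\gamma xy\gamma')\,p(xy)=p(\bar\gamma xy)\,p(xy\gamma')$, which is the Markov property of order two. ∎

Write $K(x,y;x')=p(xyx')/p(xy)$ for the kernel of $X$.

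LEMMA 7. *For all $y,x'\in\Omega_V$,*
$$E\Big[q(Z^0,y)\,\big|K_{U^0}(Y^0,y;x')-K(Y^0,y;x')\big|\Big]\to0.\tag{12}$$
*Moreover, let $g(u,x,y)\in[0,2]$ be functions, one for each machine of the sequence, such that $E\,g(U^0,Y^0,Y^1)\to0$. Then*
$$\min_u\sum_{x,y}g(u,x,y)\to0.$$

PROOF. Put $\kappa=K(x,y;x')$. By Lemma 6 and invariance under reversal,
$$p(yxyx')=\kappa\,p(yxy),\qquad p(x'yxyx')=\kappa\,p(x'yxy)=\kappa^2p(yxy).$$
Hence the combination of words $yx'-\kappa\,y$ has norm zero in $\mathcal H_x$. For $z=(x,u)$, we have $\phi_y(z)=q(z,y)$ and $\phi_{yx'}(z)=q(z,y)K_u(x,y;x')$. Summing (11) over $x$, we find that the variable in (12) tends to zero in mean square. This proves (12).

Now apply (∗) around time 1, as stationarity permits. In the comparison law, $U^0$, $Y^0$ and $Y^2$ are independent given $Z^1$, and the last two have the same conditional distribution. We may therefore exchange them, which gives $E\,g(U^0,Y^2,Y^1)\to0$. By (∗) around time 0, this reads
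$$E\sum_{x,y}q(Z^0,y)\,K_{U^0}(Y^0,y;x)\,g(U^0,x,y)\to0.$$
By (12), we may replace $K_{U^0}$ with $K$, which is bounded below by a positive constant. Furthermore, $q(z,y)\ge q(z,\mathbf 0)q(z,\mathbf 1)$ for all $y$, since $q(z,\cdot)$ is a product probability. It follows that
$$E\big[q(Z^0,\mathbf 0)\,q(Z^0,\mathbf 1)\big]\cdot\min_u\sum_{x,y}g(u,x,y)\to0.$$
By (11), the first factor tends to $\Pr(X^{-1}=\mathbf 0,\,X^1=\mathbf 1)$, which is positive. ∎

THEOREM 4. *For a positive Markov source $X$ of finite order, the following are equivalent.*

(a) *$X$ is a limit of visible processes of machines.*

(b) *$D(X)=0$.*

(c) *$X$ has order at most two, and its kernel is a limit of kernels of shallow machines.*

*If $X$ has order one, these conditions hold if and only if $X$ is the equilibrium chain of a machine without hidden neurons.*

PROOF. Assume (c). Since the limiting kernel is positive, the stationary laws converge and the divergence rates tend to zero. This gives (a) and (b).

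Assume (a) or (b). The order is at most two by Lemma 6. By (12) and (∗), the functions
$$g(u,x,y)=\sum_{x'}\big|K_u(x,y;x')-K(x,y;x')\big|$$
satisfy the hypothesis of Lemma 7. We can thus choose one $u$ in each machine so that $K_u\to K$, which is (c).

Suppose in addition that $X$ has order one, with kernel $Q$. Then $p(xy)=p(x)Q(x,y)$ and $p(yxy)=p(x)Q(x,y)^2$, so $y-Q(x,y)\,\emptyset$ has norm zero in $\mathcal H_x$. By (11), $q(Z^0,y)-Q(Y^0,y)$ tends to zero in mean square. (For a single chain, this step is the lumping criterion of [11].) Apply Lemma 7 to
$$g(u,x,y)=\sum_{y'}\big|q((x,u),y')-Q(x,y')\big|.$$
We obtain one $u$ in each machine such that $q((x,u),y')\to Q(x,y')$ for all $x,y'$.

For fixed $u$, this is the kernel of a machine on $V$ alone, with weights $w_{st}$ and thresholds $h_s+\sum_{a\in H}w_{sa}u_a$. Since $Q>0$, the log-odds of each neuron converge for every $x$. Hence these weights and thresholds converge, and their limits define a machine without hidden neurons whose kernel is $Q$. The converse is immediate. ∎

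REMARKS.

(1) By [3], every positive law on $\Omega_V$ is a visible equilibrium. By Theorem 4, a sequence of independent draws from it can be approximated only if it is a product law. By (9), there are laws of entropy $\lceil N/2\rceil$ whose independent draws no machine predicts better than fair coins, up to $O(\sqrt N)$ bits per step.

(2) Summing (2) over the hidden variables of a shallow machine gives a two-step law of the form
$$G(x)\,G(y)\exp\Big[\sum_{s,t\in V}w_{st}x_sy_t\Big].$$
The logarithms of such functions form a linear space, so this form is preserved by positive limits. By Theorem 4, a machine which realizes any other law in Theorem 1 has a visible process which is not Markov of any finite order.

(3) The Markov assumption in (8) cannot be replaced by invariance under time reversal. The periodic source $\mathbf 0\,\mathbf 0\,\mathbf 1\,\mathbf 1\,\mathbf 0\,\mathbf 0\dots$, with a uniform phase, has $f=N$ and $\eta=0$. Hence $D=N$.

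(4) Sections 4 to 6 remain valid, with the same proofs, if self-interactions $w_{ss}$ are allowed throughout. We have not determined the exact additive constant in (10), nor the exact number of hidden neurons in Theorem 1.
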